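# Partitioned and Rank-One Secant Updates: A Converse to the Least Change Theory, and Nonconvergence of the Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unit-step quasi-Newton methods whose update is a smooth function of the current matrix and the current secant pair. Least change updates are known to converge locally, and we prove two converses. For $n\ge3$ equations, a rank-one update that converges locally with arbitrarily small linear factor on all smooth problems must agree to first order with a scaled Broyden update. For optimization with at least four equality constraints, a partitioned update that obeys the usual local error estimate must, to first order, make a least change on range-space steps. We also show that the matrices need not converge when the iterates converge Q-superlinearly. This happens for Broyden's method if $n\ge3$, but not if $n\le2$. It also happens for the positive definite block of the Coleman–Fenyes lower-half update, given two constraints and two degrees of freedom. The examples are infinitely differentiable, not analytic, and use specially chosen starting data.

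**Key Words.** equality constraints, quasi-Newton method, least change secant update, Broyden's method, bounded deterioration.

**Subject Classification.** AMS/MOS: 65H10, 65K05, 90C53.

## 1. The Equality Problem and Its Secant Updates

Consider minimizing $f(x)$ subject to $c(x)=0$, where $c:R^n\to R^t$ and $m=n-t\ge1$. Let $A=YR$ be the QR factorization of the matrix of constraint gradients, assumed to have full rank. Let $[Y\ Z]$ be orthogonal and put $h=Z^T\nabla f$. At a solution $x^*$, the lower half of the transformed Hessian of the Lagrangian $L$ is

$$M^*=[C^*\ \ G]=[Z^T\nabla^2LY\ \ \ Z^T\nabla^2LZ].$$

We assume that $G$ is nonsingular. Given an approximation $M=[C\ \ B]$, the quasi-Newton SQP step is

$$R^Ts_Y=-c,\qquad Bs_Z=-(h+Cs_Y),\qquad x_+=x+Ys_Y+Zs_Z. \tag{1.1}$$

The matrix is then updated using $s=(s_Y,s_Z)$ and $y=Z^T(\nabla L(x_+,\lambda)-\nabla L(x,\lambda))$. The multiplier estimate $\lambda$ will play no role. To fix coordinates, we suppose that the factorization returns $[Y\ Z]=I$ when $A=[I\ \ 0]^T$.

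When $t=0$ we also admit a general system $F(x)=0$. In that case $h=F$, $y=F(x_+)-F(x)$, and $M^*=J=F'(x^*)$ need not be symmetric.

A *run* is a sequence $(x_k,M_k)$ generated by the method. We write $e_k=\|x_k-x^*\|$, using Euclidean and operator norms.

### 1.1. The Updates Considered

A *secant update* is a map $M_+=U(M,s,y)$ on the space of all $m\times n$ matrices, or of those with symmetric $B$. We require it to be $C^\infty$ near $\{(M^*,s,M^*s):s\ne0\}$ and to satisfy

$$U(M,s,y)s=y,\qquad U(M,s,Ms)=M,\qquad U(M,\tau s,\tau y)=U(M,s,y)\quad(\tau\neq0).$$

Integrating $\partial_yU$ from $Ms$ to $y$ gives a linear map $W=W(M,s,y)$, smooth in its arguments, with

$$M_+=M+W[y-Ms],\qquad W[r]\,s=r\quad\text{for all } r\in R^m. \tag{1.2}$$

We call the update *partitioned* if $s_Z=0$ implies $B_+=B$. Our main example is the Lower-Half Update (LHU) of Coleman and Fenyes (1988), defined for positive definite $B$. With $\beta=s_Z^TBs_Z$ and $r_Z=y-Cs_Y$, it is

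$$C_+=C+us_Y^T,\qquad B_+=(I+\alpha us_Z^T)B(I+\alpha s_Zu^T),\qquad u=\frac{r_Z-\alpha Bs_Z}{\|s_Y\|^2+\alpha^2\beta}, \tag{1.3}$$

where $\beta\alpha^3+(\|s_Y\|^2-s_Z^Tr_Z)\alpha-\|s_Y\|^2=0$. The cubic expresses $1/\alpha=1-u^Ts_Z$. We take its positive root. When $y=Ms$ this is the simple root $\alpha=1$, so the LHU is a secant update in our sense. If $s_Y=0$, it leaves $C$ fixed and applies BFGS to $B$.

For $t=0$, a *rank-one* update has the form

$$M_+=M+(y-Ms)w^T,\qquad w=w(M,s,y),\qquad w^Ts=1,$$

with $w$ smooth and homogeneous of degree $-1$ in $(s,y)$. We call such a formula *step-only* if $w=w(s)$, and in that case we ask only that $w$ be continuous. Broyden's (1965) method has $w=s/s^Ts$.

We use two forms of local convergence. Each is said to hold *at $M^*$* if it holds on every $C^\infty$ problem having a solution with that $M^*$.

- **(L)** For every $r\in(0,1)$, all runs starting close enough to $(x^*,M^*)$ are well defined and satisfy $e_{k+1}\le re_k$ for all $k$.
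- **(L+)** For some $K$, all runs starting close enough to $(x^*,M^*)$ are well defined and satisfy $e_{k+1}\le K(\|M_0-M^*\|+e_0)\,e_k$ for all $k$.

Section 2 reviews what is known. Section 3 gives the construction on which our results rest. The converses are proved in Section 4, and the results on the matrices in Section 5.

## 2. Current Convergence Theory for Secant Updates

Broyden, Dennis, and Moré (1973) derived (L) from bounded deterioration,

$$\|M_{k+1}-M^*\|'\le(1+K\bar e_k)\|M_k-M^*\|'+K\bar e_k,\qquad \bar e_k=\max(e_k,e_{k+1}),$$

in a fixed matrix norm $\|\cdot\|'$. Summing this inequality also gives (L+). Their theory yields local Q-superlinear convergence when $w=Vs/s^TVs$ with $V$ symmetric positive definite. This choice minimizes $\|(M_+-M)V^{-1/2}\|_F$ subject to the secant equation. Dennis and Schnabel (1979) and Dennis and Walker (1981) developed least change into a general principle for designing and analyzing updates.

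For constrained problems, Nocedal and Overton (1985) applied Broyden's formula to the lower half. Coleman and Fenyes (1988), Gurwitz (1994), and Wagner and Todd (2000) gave lower-half updates that keep $B$ symmetric. The convergence theorems in this literature give sufficient conditions. We know of no published result that deduces least change from local convergence.

A second question is whether the matrices converge. Ge and Powell (1983) proved that they do for unit-step BFGS and DFP, if the Hessian is Lipschitz and the iterates converge to a minimizer with positive definite Hessian. See also Stoer (1984) and Boggs and Tolle (1994). For Broyden's method the question is decades old and has, to our knowledge, remained open. Mannel (2021) discusses it and proves convergence when all equations but one are affine and the corresponding rows of the initial matrix are exact.

Our starting point is a feature of the Coleman–Fenyes partition. If $B=G$, the linearized error map of (1.1) has square zero, however wrong $C$ may be. A quadratic program is therefore solved in two steps while most of the error in $C$ survives. We show that terminating runs of this kind can be joined into one run on a smooth problem. An error matrix of square zero then plays the part of the cross block for systems of equations.

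Several ingredients are borrowed. Finite termination of rank-one methods on linear systems is due to Gay (1979). For Broyden's method, the recursion (3.1) below is the familiar product form (Deuflhard, Freund, and Walter, 1990). Fitting a function to prescribed iterates is a standard source of counterexamples; see Dai (2002), and Liu, Li, and Wen (2026) for slow superlinear convergence of BFGS with exact line searches. Section 4 is inspired by Kakutani's (1939) characterization of Euclidean space through contractive projections, and it uses the extremal norm of Rota and Strang (1960).

## 3. Splicing Terminating Runs

### 3.1. The Splicing Theorem

Write $x=(p,z)\in R^t\times R^m$. The *model problem* is

$$c_0(x)=p,\qquad f_0(x)=\tfrac12\mu\|p\|^2+z^TC^*p+\tfrac12z^TGz,$$

or $F_0(x)=Jx$ in the case of equations. In both cases $h=M^*x$. The constant $\mu$ is arbitrary, so $f_0$ may be taken strongly convex if $G$ is positive definite.

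A *flat perturbation* is a problem $c=c_0+\xi$, $f=f_0+\varphi$, or $F=F_0+\nabla\varphi$, in which $\xi$ and $\varphi$ are $C^\infty$ and vanish at $0$ with all their derivatives. It has the solution $x^*=0$ and the same $M^*$.

A *block* is a finite run on the model problem that has distinct iterates and ends at $0$. A *broken block* ends instead at a nonzero point with $B$ singular. Multiplying the iterates of a block by a positive scale factor does not alter its matrices. A *chain* is a sequence of blocks, each starting from the final matrix of its predecessor. The last block of a finite chain may be broken.

**Theorem 3.1**

*For every secant update there is a $\delta_*>0$ with the following property. Let one infinite chain, or a sequence of finite chains, be given, with all matrices within $\delta_*$ of $M^*$. For a step-only update this restriction is not needed. Number the blocks $j=1,2,\dots$ and let $\varepsilon_j\in(0,1)$. Then the blocks can be scaled, and one flat perturbation, arbitrarily small in $C^2$, can be chosen, so that the following hold.*

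*(a) The scaled iterates of block $j$ have norm at most $\varepsilon_j$, and at most $\varepsilon_j$ times the norm of any nonzero scaled iterate of an earlier block.*

*(b) For each chain, the steps of its scaled blocks, taken in order, are the steps of a run on the perturbed problem.*

*(c) If $(\bar x_k,\bar M_k)$ belongs to scaled block $j$ and $\bar x_k\neq0$, then the run satisfies $\|x_k-\bar x_k\|\le\varepsilon_j\|\bar x_k\|$ and $\|M_k-\bar M_k\|\le\varepsilon_j$. The last block of a finite chain is reproduced exactly.*

**Proof:**

We hold the steps fixed and solve for everything else backward in time. Consider the relations

$$\begin{aligned}x_k&=x_{k+1}-s_k,\qquad h_k=h_{k+1}-M_{k+1}s_k,\\ M_k&=M_{k+1}-W(M_k,s_k,M_{k+1}s_k)[h_{k+1}].\end{aligned}\tag{3.1}$$

Every run on the model satisfies them with $h_k=M^*x_k$. Conversely, suppose they hold. Multiplying the last one by $s_k$ gives $M_ks_k=-h_k$. With $y_k=h_{k+1}-h_k=M_{k+1}s_k$, we then have $y_k-M_ks_k=h_{k+1}$. Hence

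$$M_ks_k=-h_k,\qquad M_{k+1}=U(M_k,s_k,h_{k+1}-h_k). \tag{3.2}$$

On the model, $\|h_{k+1}\|=\|(M_k-M^*)s_k\|\le\delta_*\|s_k\|$. The derivative of the last equation of (3.1) with respect to $M_k$ is therefore $I+O(\delta_*)$. For small $\delta_*$, the implicit function theorem makes the triple $(x_k,h_k,M_k)$ a continuous function of the next triple, near their model values. For a step-only update this function is explicit, and no smallness is needed.

We add the blocks one at a time. Once block $i$ has been scaled, it receives a tolerance $\tau_i>0$, specified below.

Suppose block $j$ continues a chain. The triples constructed so far satisfy (3.1) and end at $(0,0,\bar M)$, where $(\bar x,\bar M)$ starts the unscaled block $j$. Replace this last triple by $(r\bar x,rM^*\bar x,\bar M)$, append block $j$ scaled by $r$, and recompute the earlier triples from (3.1). The changes tend to zero with $r$. Choose $r$ so small that (a) holds and each triple of each earlier block $i$ moves by less than $2^{-j}\tau_i$. If block $j$ starts a new chain, nothing is recomputed.

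Every triple converges as $j\to\infty$. The limits satisfy (3.1), and those of block $i$ lie within $\tau_i$ of their model values.

It remains to fit the functions. When block $j$ is added, choose for each of its nonzero iterates a $C^\infty$ function $\chi_k$ that equals $1$ near $\bar x_k$. Take the supports to be disjoint closed balls that miss $0$ and all earlier supports, which is possible when $r$ is small. Using the limiting triples, put

$$\xi(x)=-\sum_k\chi_k(x)\,(s_{Y,k}+p_k),\qquad \varphi(x)=\sum_k\chi_k(x)\,(h_k-M^*x_k)^Tz.$$

The coefficients vanish at the model values, so in block $j$ they are $O(\tau_j)$. Given $\varepsilon>0$, we take $\tau_j$ so small that:

- the terms of block $j$ have total $C^{j+2}$ norm below $2^{-j}\varepsilon$;
- $\chi_k=1$ near $x_k$, and $B_k$ is nonsingular whenever a step is taken from $x_k$;
- (c) holds, and the backward recursion remains defined.

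The series then converge in $C^\infty$. Each term vanishes near $0$, so the sums are flat.

At each iterate we have $c=-s_{Y,k}$, $A=[I\ \ 0]^T$, and $h=h_k$. Thus $y_k=h_{k+1}-h_k$ for any multiplier estimate. By (3.2), we have a run of the method. ■

### 3.2. Two Families of Blocks

On the model, any nonzero $s$ is the step taken from exactly one point. That point solves $p=-s_Y$ and $M^*x=-Ms$.

**Range-space blocks.** Let the update be partitioned, let $M=[C^*+D\ \ \ G]$, and take $s=(q,0)$ with $\|q\|=1$. Then

$$x_0=(-q,\,-G^{-1}Dq),\qquad x_1=(0,\,-G^{-1}Dq). \tag{3.3}$$

The update keeps $B=G$. If $x_1\ne0$, the next step reaches $0$ and leaves the matrix unchanged.

Let $W_q[r]$ be the left block of $W(M^*,s,M^*s)[r]$, so that $W_q[r]q=r$. The block maps $D$ to $P_qD+O(\|D\|^2)$, where

$$P_qD=D-W_q[Dq].$$

The map $P_q$ is a projection onto $N_q=\{D:Dq=0\}$.

**Rank-one blocks.** Let the update have rank one. Fix a unit vector $a$, let $M=J(I+ab^T)$ with $b\in a^\perp$, and take $s$ not parallel to $a$. Then

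$$x_0=-s-(b^Ts)a,\qquad x_1=-(b^Ts)a. \tag{3.4}$$

The second step is parallel to $a$. The matrices keep their form, with $b$ replaced in turn by

$$b'=b-(b^Ts)\,w(M,s,Js),\qquad b''=b'-(a^Tb')\,w(M_1,a,Ja). \tag{3.5}$$

Since $a^Tb''=0$, the third step reaches $0$ and changes nothing. If $0$ is reached sooner, (3.5) still gives the final matrix. The block is broken exactly when $a^Tb'=-1$.

Write $w(s)=w(J,s,Js)$. The block maps $b$ to $K_sb+O(\|b\|^2)$, where

$$K_sb=b-(b^Ts)\,\omega(s),\qquad \omega(s)=w(s)-(a^Tw(s))\,w(a)\in a^\perp. \tag{3.6}$$

For a step-only update there is no remainder. Let $\mathcal S_a$ be the set of all finite products of the maps $K_s$ on $a^\perp$. It contains $K_a=I$.

## 4. Necessity of the Least Change Condition

### 4.1. Partitioned Updates

On a range-space step the LHU reduces to a Broyden update of $C$. The next theorem shows that a property of this kind is forced.

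**Theorem 4.1**

*Let $t\ge4$, and let a partitioned secant update satisfy (L+) at $M^*$. Then there is a positive semidefinite form $\langle\cdot,\cdot\rangle$ on $R^{m\times t}$ such that, for all unit $q$ and all $r$, the first-order correction $W_q[r]$ is the unique solution of*

$$\min_H\ \langle H,H\rangle\quad\text{subject to}\quad Hq=r.$$

*If $m<t$, the form is positive definite.*

**Proof:**

*The products of the $P_q$ are bounded.* Otherwise, for each $i$ some product maps a matrix $D_i$ of norm one to a matrix of norm at least $2i$. For small enough $\delta_i\le1/i$, the corresponding chain started from $\delta_iD_i$ stays near $M^*$ and ends with $\|D\|\ge i\delta_i$.

Append a block with $\|Dq\|=\|D\|$. By (3.3), its first error ratio is at least a fixed multiple of $i\delta_i$. Theorem 3.1 realizes all these chains on one problem, with $\|M_0-M^*\|+e_0\le4\delta_i$. This contradicts (L+).

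*Inner products on the $N_q$.* Along a piecewise smooth path $q(\tau)$ on the unit sphere, consider

$$\dot D=-W_q[D\dot q]. \tag{4.1}$$

This equation preserves $Dq=0$. It therefore transports $N_{q(0)}$ linearly to $N_{q(\tau)}$, and reversing the path inverts the transport. For $D\in N_{q(\tau)}$,

$$P_{q(\tau+\theta)}D=D-\theta W_q[D\dot q]+O(\theta^2).$$

By the convergence of Euler's method, every transport is a limit of products of the $P_q$.

The transports around loops at a fixed $q_0$ thus form a bounded group. Its closure is compact, so it preserves an inner product on $N_{q_0}$. Transporting that inner product gives inner products $\langle\cdot,\cdot\rangle_q$ on all the $N_q$, and these are preserved by (4.1).

*They come from one form.* For $a,a'\in R^m$ and $b,b'\in R^t$, consider $\langle ab^T,a'b'^T\rangle_q$ for unit vectors $q\perp b,b'$. Since $t\ge4$, these $q$ form a connected sphere. Both matrices are constant solutions of (4.1) along paths in that sphere, so the value does not depend on $q$.

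Any three vectors in $R^t$ have a common normal. Hence the value is linear in each of $a,b,a',b'$. It defines a symmetric bilinear form $\langle\cdot,\cdot\rangle$ on $R^{m\times t}$ that restricts to $\langle\cdot,\cdot\rangle_q$ on every $N_q$.

*Orthogonality.* Let $D=ab^T$ with $b\perp q$, and choose a unit vector $v\perp q,b$. Transport $D$ and $D'=rv^T$ along the great circle from $q$ toward $v$. The matrix $D$ is constant, while initially $\dot D'=-W_q[r]$. Since $\langle D,D'\rangle$ is constant, $\langle D,W_q[r]\rangle=0$.

Such matrices $D$ span $N_q$, so $W_q[r]$ is orthogonal to $N_q$. The feasible matrices $H$ form the set $W_q[r]+N_q$, and the form is positive definite on $N_q$. This proves the minimizing property.

*The sign of the form.* Take a unit vector $q'\perp q$. For $D,D'\in N_{q'}$ we have $\langle P_{q'}P_qD,D'\rangle=\langle P_qD,P_qD'\rangle$. Thus $P_{q'}P_q$ is self-adjoint on $N_{q'}$. Its powers are bounded, so $\langle P_qD,P_qD\rangle\le\langle D,D\rangle$ on $N_{q'}$.

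Taking $D=rq^T$ gives $\langle W_q[r],W_q[r]\rangle\ge0$. Every matrix $H$ is the orthogonal sum $P_qH+W_q[Hq]$, so the form is semidefinite. If $m<t$, every matrix lies in some $N_q$, and the form is definite. ■

### 4.2. Rank-One Updates

For equations we can determine the first-order behavior of the update in every direction. We begin with the geometric part of the argument.

**Lemma 4.2**

*Let $n\ge3$. Let $w$ be continuous on $R^n\setminus\{0\}$, with $w(\tau s)=w(s)/\tau$ and $s^Tw(s)=1$. If $\mathcal S_a$ is bounded for every unit vector $a$, then $w(s)=Vs/s^TVs$ for a symmetric positive definite $V$.*

**Proof:**

*Hyperplanes are mapped into hyperplanes.* Fix $a$ and define the norm $\nu(b)=\sup_{S\in\mathcal S_a}\|Sb\|$ on $a^\perp$. Then $\nu\circ K_s\le\nu$.

Let $\nu$ be differentiable at $b\ne0$, with gradient $g\in a^\perp$. If $s\perp b$, then $K_sb=b$, so $\nu-\nu\circ K_s$ is minimized at $b$. Differentiating gives $g^T\omega(s)=0$. (For $s$ parallel to $a$ this holds because $\omega(s)=0$.) With $\tilde g=g-(g^Tw(a))a\neq0$, it reads

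$$\tilde g^Tw(s)=0\quad\text{for all nonzero } s\perp b. \tag{4.2}$$

Such points $b$ are dense in $a^\perp$, and $a$ is arbitrary. By continuity, every $b\ne0$ has a vector $g(b)\neq0$ orthogonal to $w(b^\perp)$. Moreover $b^Tg(b)\ne0$, since otherwise $s=g(b)$ would give $s^Tw(s)=0$.

*Dimensions are preserved.* Let $S$ be a subspace. No nonzero $s\in S$ is orthogonal to $w(S)$, so the span of $w(S)$ has dimension at least $\dim S$. In the same way, the span of $g(S^\perp)$ has dimension at least $n-\dim S$. These two spans are orthogonal, so both bounds are equalities. In particular $w$, regarded as a map of projective space, sends lines into lines.

*The projective map is injective.* Suppose distinct points $s_1,s_2$ have the same image. In a projective plane containing them, choose $s$ off the line $s_1s_2$ with a different image. The lines $\ell_i=ss_i$ are both mapped into one line $\Lambda$.

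The set $O$ of points of the plane that are not mapped into $\Lambda$ is open, and it is nonempty because dimensions are preserved. A line that meets $O$ must cut $\ell_1$ and $\ell_2$ in points with the same image, since otherwise it would be mapped into $\Lambda$.

Given $u_2\in\ell_2\setminus\{s\}$, join it to a point of $O$, and let this line cut $\ell_1$ at $u_1$. Lines from $u_1$ to points of $\ell_2$ near $u_2$ still meet $O$. Hence the map is locally constant on the connected set $\ell_2\setminus\{s\}$. It is then constant on $\ell_2$, which is a contradiction.

*Linearity.* A continuous injection between closed connected manifolds of equal dimension is onto. Our map is therefore a bijection that takes lines onto lines. Since $n\ge3$, the fundamental theorem of real projective geometry shows that it is induced by a nonsingular matrix $V$. Then $s^TVs\ne0$ for $s\ne0$, and we may assume $s^TVs>0$.

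*Symmetry.* Now (4.2) says that $V^T\tilde g$ is parallel to $b$. Since $g^Tb=\nu(b)$, the derivative of $\log\nu$ at $b$ in a direction $d\in a^\perp$ is

$$\frac{b^TV^{-1}d}{b^TV^{-1}b}.$$

This holds for almost every $b\in a^\perp$. It therefore holds for every $b\neq 0$, because $\log\nu$ is locally Lipschitz and the expression is continuous.

Integrate around the circle $b=d_1\cos\theta+d_2\sin\theta$, where $d_1,d_2\in a^\perp$ are orthonormal. The symmetric part of $V^{-1}$ contributes zero, and we obtain

$$0=\tfrac12\,d_1^T(V^{-1}-V^{-T})d_2\int_0^{2\pi}\frac{d\theta}{b^TV^{-1}b}.$$

The integral is positive, and every orthonormal pair lies in some $a^\perp$. Thus $V$ is symmetric. ■

**Theorem 4.3**

*Let $n\ge3$, and let a smooth rank-one secant update satisfy (L) at $J$. Then there is a symmetric positive definite $V$ such that*

$$w(J,s,Js)=\frac{Vs}{s^TVs}\quad\text{for all } s\ne0.$$

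**Proof:**

By Lemma 4.2, it suffices to contradict (L) when some $\mathcal S_a$ is unbounded.

We first show that $\mathcal S_a$ is irreducible. Let $T\neq\{0\}$ be an invariant subspace of $a^\perp$. By (3.6), $\omega(s)\in T$ whenever $s$ is not orthogonal to $T$, and hence for all $s$ by continuity.

If $T\ne a^\perp$, take a nonzero $q\in a^\perp$ orthogonal to $T$. The odd function $a^Tw(s)$ vanishes at some unit vector $s$ in the span of $q$ and $a$. There $s^T\omega(s)=s^Tw(s)=1$, although $s\perp T$. So $T=a^\perp$.

The linear span of $\mathcal S_a$ is thus an irreducible algebra, and it contains an operator $I-K_s$ of rank one. Multiplying this operator on both sides by members of the algebra produces every operator of rank one. Hence $\mathcal S_a$ spans all operators on $a^\perp$.

If all its members had spectral radius at most one, then $|\operatorname{tr}SS'|\le n$ for $S,S'\in\mathcal S_a$, and $\mathcal S_a$ would be bounded. So some product has spectral radius greater than one.

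The corresponding composition of the block maps (3.5) fixes $b=0$ and has this product as its derivative. The fixed point is therefore Lyapunov unstable. That is, for every small $r_0>0$, there are orbits starting arbitrarily near $0$ that reach $\|b\|\ge r_0$.

Stop each orbit when this first happens, so that all its matrices are within $O(r_0)$ of $J$. Append a block with $s=b/\|b\|$. By (3.4), its first error ratio is $\|b\|/(1+\|b\|^2)^{1/2}\ge r_0/2$. Theorem 3.1 realizes a sequence of these chains on one problem, with starting pairs tending to $(0,J)$. This contradicts (L). ■

For step-only updates we obtain an equivalence, with no assumption on the rate.

**Corollary 4.4**

*For a continuous step-only update with $n\ge3$, the following are equivalent.*

*(i) For every $C^\infty$ system with a root at which the Jacobian $J$ is nonsingular, all runs starting close enough to $(x^*,J)$ are well defined and converge to $x^*$.*

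*(ii) $w(s)=Vs/s^TVs$ for a symmetric positive definite $V$.*

*If (ii) fails, then for every nonsingular $J$ there is a flat perturbation on which the method produces a singular matrix from starting pairs arbitrarily close to $(0,J)$.*

**Proof:**

Under (ii) the method is Broyden's method in the variables $V^{1/2}x$. Then (i) is the theorem of Broyden, Dennis, and Moré (1973).

If (ii) fails, some $\mathcal S_a$ is unbounded. The block maps are exactly linear. So there are chains, starting from arbitrarily small $b$, that either break or reach an arbitrarily large $b$.

In the second case take $s=a+\tau b/\|b\|$. There is a $\tau_0>0$, independent of $b$, such that $a^Tw(s)\ge1/2$ for $0\le\tau\le\tau_0$. If $\|b\|\ge2/\tau_0$, then $a^Tb'=-\tau\|b\|\,a^Tw(s)$ equals $-1$ for some such $\tau$. This gives a broken block. Now apply Theorem 3.1. ■

The last argument uses continuity of $w$ only near $a$. It therefore applies to the column-updating method of Martínez (1984), in which $w(s)$ is the $i$th coordinate vector divided by $s_i$ and $i$ maximizes $|s_i|$.

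Let $n=3$ and take $a$ parallel to $(3,3,4)$. The step $s=(4,-3,3)$ replaces the component $b_1$ by $(9b_1+21b_2)/16$ and fixes $b_2$. The step $(-3,4,3)$ does the same with the indices exchanged. Alternating them from positive $b_1,b_2$ gives exponential growth. Without restarts, then, that method is not locally convergent.

The restriction $n\ge3$ cannot be dropped. For $n=2$, let $N$ be any smooth norm and put $w=\nabla N(s)/N(s)$. If $\Omega$ is rotation by a right angle, then $I-ws^T=\Omega sw^T\Omega^T$. This map is nonexpansive in the norm $N(\Omega^T\cdot)$. Applying that norm to the rows of $M-J$ gives bounded deterioration, and hence (L).

## 5. Nonconvergence of the Matrices

A small secant correction can be undone, to second order, by a later one. The following lemma turns this observation into a divergent sequence of matrices.

**Lemma 5.1**

*Let $M(\sigma)$ depend smoothly on a point $\sigma$ of a manifold, with $\|M(\sigma_0)-M^*\|<\varepsilon\le\delta_*$. Let $\Phi_\theta(\sigma)$ be smooth near $(0,\sigma_0)$, with $\Phi_0$ the identity. Suppose a block leads from $M(\sigma)$ to $M(\Phi_\theta\sigma)$, with all error ratios and matrix changes uniformly $O(|\theta|)$. Let $\psi$ be a linear functional with*

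$$\frac{d}{d\theta}\psi(M(\Phi_\theta\sigma_0))\Big|_{\theta=0}\ne0.$$

*Then some flat perturbation has a Q-superlinearly convergent run, with $e_0<\varepsilon$ and $\|M_k-M^*\|<\varepsilon$ for all $k$, along which $\psi(M_k)$ has no limit.*

**Proof:**

Work in a chart about $\sigma_0$. There $\Phi_\theta$ has Lipschitz constant $1+O(|\theta|)$, and $\Phi_{-\theta}\Phi_\theta$ differs from the identity by $O(\theta^2)$. After a change of sign of $\psi$, each application of $\Phi_\theta$ with small $\theta>0$ increases $\psi$ by at least $\gamma\theta$, for a fixed $\gamma>0$.

Fix a small $T>0$. An *excursion* consists of $N$ applications of $\Phi_{T/N}$ followed by $N$ applications of $\Phi_{-T/N}$. It stays within $O(T)$ of its start and ends within $O(T^2/N)$ of it. At its midpoint, $\psi$ has increased by at least $\gamma T$.

Perform successive excursions with $N=2,4,8,\dots$. The total displacement of their endpoints is $O(T^2)$, so all of them remain near $\sigma_0$. We obtain an infinite chain along which $\psi$ oscillates and $\theta\to0$.

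Apply Theorem 3.1 with small $\varepsilon_j\to0$. The error ratios tend to zero within blocks by (c), and between blocks by (a) and (c). ■

**Theorem 5.2**

*Consider any partitioned secant update with $t\ge2$, or any smooth rank-one secant update with $n\ge3$. For every $\varepsilon>0$ there are a flat perturbation and a Q-superlinearly convergent run, with $e_0<\varepsilon$ and $\|M_k-M^*\|<\varepsilon$ for all $k$, whose matrices do not converge.*

**Proof:**

In the partitioned case, let $q(\tau)$ traverse a great circle. Use the manifold of pairs $(D,\tau)$ with $Dq(\tau)=0$. Let $\Phi_\theta$ apply the range-space block with direction $q(\tau+\theta)$ and replace $\tau$ by $\tau+\theta$.

The new matrix $D_\theta$ satisfies $D_\theta q(\tau+\theta)=0$. Hence $\dot Dq=-D\dot q$ at $\theta=0$. Lemma 5.1 therefore applies at any small $D$ with $D\dot q\ne0$.

In the rank-one case, choose $q$ with $a^Tw(q)=0$, which is possible because $w$ is odd. Then $\omega(q)=w(q)\neq0$. Choose a small nonzero $b_0\perp a,q$. For $b\in a^\perp$ near $b_0$, let $\Phi_\theta$ be the block map (3.5) with

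$$s=q+(\theta-b^Tq)\,b/\|b\|^2,$$

so that $b^Ts=\theta$. Its derivative in $\theta$ at $(0,b_0)$ is $-\omega(q)+O(\|b_0\|)$, which is nonzero. Lemma 5.1 applies again. ■

### 5.1. The Positive Definite Block of the LHU

In the partitioned case above, only $C$ wanders. For the LHU the drift can also reach $B$. Thus the theorem of Ge and Powell does not extend to this constrained form of BFGS.

**Theorem 5.3**

*Let $t\ge2$, $m\ge2$, and $\varepsilon>0$. There is a $C^\infty$ problem with strongly convex objective and $M^*=[0\ \ I]$ on which the LHU has a Q-superlinearly convergent run with $e_0<\varepsilon$ and $\|M_k-M^*\|<\varepsilon$ for all $k$, but $\operatorname{tr}B_k$ has no limit.*

**Proof:**

It suffices to take $t=m=2$. By (1.3), further coordinates that start at zero, with exact matrix entries, are never changed.

Use the manifold of matrices $M$ for which $\Delta=M-M^*$ has rank two and $B$ has $1$ as a simple eigenvalue. Let $d_0$ be the corresponding unit eigenvector and $d_1$ the other one, both chosen smoothly. The base point is

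$$C=\delta I,\qquad B=\operatorname{diag}(1+\delta,1),\qquad d_1=(1,0)^T,\qquad d_0=(0,1)^T,$$

with $\delta>0$ small. At this point $s^0=(1,0,-1,1)^T$ lies in the null space of $\Delta$.

For nearby $M$, let $\Delta^\dagger$ be the pseudoinverse and take the first step

$$s=(I-\Delta^\dagger\Delta)s^0+\theta\Delta^\dagger d,\qquad d=d_0+\kappa d_1 .$$

Then $y-Ms=-\theta d$ and $x_1=(0,-\theta d)$.

We choose $\kappa$ so that $d$ is an eigenvector of the updated block $B_1$, that is,

$$(d_1-\kappa d_0)^TB_1(d_0+\kappa d_1)=0.$$

At $\theta=0$ we have $B_1=B$, and the left side equals $\kappa\,(d_1^TBd_1-1)$. The implicit function theorem gives a smooth solution $\kappa(\theta,M)$ with $\kappa(0,M)=0$.

The second step has $s_Y=0$ and $s_Z$ parallel to $d$. Its update is a BFGS update along an eigenvector. It replaces the eigenvalue of $d$, which is $1+O(\theta)$, by $1$, and changes nothing else. Its error ratio is $O(\theta)$. A third step, if needed, reaches $0$. This defines a smooth map $\Phi_\theta$ into the manifold, with $\Phi_0$ the identity.

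Let dots denote derivatives in $\theta$ at $\theta=0$ at the base point, and put $\gamma=\|s_Y\|^2+\beta$. From (1.3) and $\dot\alpha=\dot u^Ts_Z$ we have

$$\gamma\dot u+(\dot u^Ts_Z)Bs_Z=-d_0,\qquad \dot B_1=\dot u\,s_Z^TB+Bs_Z\dot u^T.$$

Multiplying the first equation by $s_Z^T$ and by $d_1^T$ gives

$$\dot u^Ts_Z=-\frac{d_0^Ts_Z}{\gamma+\beta},\qquad d_1^T\dot u=\frac{(d_0^Ts_Z)(d_1^TBs_Z)}{\gamma(\gamma+\beta)}.$$

After the block, the trace of $B$ is $1$ plus the other eigenvalue of $B_1$. Its derivative is

$$d_1^T\dot B_1d_1=\frac{2(d_0^Ts_Z)(d_1^TBs_Z)^2}{\gamma(\gamma+\beta)}=\frac{2(1+\delta)^2}{\gamma(\gamma+\beta)}>0.$$

Apply Lemma 5.1 with $\psi=\operatorname{tr}B$ and $f_0=\|x\|^2/2$. The objective stays strongly convex because the perturbation is small in $C^2$. ■

### 5.2. Broyden's Method

For Broyden's method the example can be made explicit, and the dimension in which it first occurs can be identified.

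**Theorem 5.4**

*(a) Let $n\ge3$, and let $\theta_j>0$ with $\sum\theta_j^2<\infty$. There is a $C^\infty$ strongly convex function on whose gradient Broyden's method has a Q-superlinearly convergent run with $e_{2j+1}/e_{2j}=(1+o(1))\theta_j$. If $\sum\theta_j=\infty$, the limit points of $M_k$ form a circle.*

*(b) Let $n\le2$, and let $F'$ be Lipschitz near a root at which it is nonsingular. Then the Broyden matrices converge along every infinite run with $\sum e_k<\infty$.*

**Proof:**

(a) Take $J=I$, a two-dimensional subspace of $a^\perp$, and a vector $b_0$ in it with $\|b_0\|^2>\sum\theta_j^2$. Given $b_j$, choose a unit vector $q_j$ in this subspace with $b_j^Tq_j=\theta_j$.

The block with $s=q_j$ has two steps. Its first error ratio is $\theta_j/(1+\theta_j^2)^{1/2}$, and it gives

$$b_{j+1}=b_j-\theta_jq_j,\qquad \|b_{j+1}\|^2=\|b_j\|^2-\theta_j^2.$$

Thus $\|b_j\|$ has a positive limit, while $b_j$ turns through the angle $\arcsin(\theta_j/\|b_j\|)$. Choose $q_j$ so that it always turns the same way. The angles tend to zero, and their sum is infinite if $\sum\theta_j=\infty$. Theorem 3.1, with $\varepsilon_j\to0$, completes the argument.

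(b) Multiplying $F$ and all $M_k$ by $J^{-1}$, we may assume $J=I$. Put $E_k=M_k-I$ and $\hat s_k=s_k/\|s_k\|$. Then

$$E_{k+1}=E_k(I-\hat s_k\hat s_k^T)+\eta_k\hat s_k^T=E_k+v_k\hat s_k^T,$$

where $\|\eta_k\|=O(e_k+e_{k+1})$ and $v_k=\eta_k-E_k\hat s_k=F(x_{k+1})/\|s_k\|$. Hence

$$E_{k+1}E_{k+1}^T=E_kE_k^T-(E_k\hat s_k)(E_k\hat s_k)^T+\eta_k\eta_k^T .$$

Taking traces shows that $\|E_k\hat s_k\|$ and $\|v_k\|$ are square summable. It follows that $E_kE_k^T$ converges and that every limit point of $E_k$ is singular.

The step equation gives $v_k=-(I+E_{k+1})s_{k+1}/\|s_k\|$. For large $k$ this implies $\|s_{k+1}\|/\|s_k\|\le2\|v_k\|$, and so

$$\|E_{k+1}v_k\|=O\big(\|v_k\|\,\|E_{k+1}\hat s_{k+1}\|\big).$$

The right side is summable. Since

$$\operatorname{tr}E_k^2=\operatorname{tr}E_{k+1}^2-2\hat s_k^TE_{k+1}v_k+(\hat s_k^Tv_k)^2,$$

the sequence $\operatorname{tr}E_k^2$ converges.

If $E_kE_k^T\to0$, we are done. Otherwise $n=2$ and each limit point has the form $ab^T$. The unit vector $a$ and the length $\|b\|$ are fixed by the limit of $E_kE_k^T$, and $(a^Tb)^2$ is fixed by the limit of $\operatorname{tr}E_k^2$. There are at most four such matrices. Since $E_k$ is bounded and $E_{k+1}-E_k\to0$, it converges. ■

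## 6. Discussion

Least change is usually offered as a sensible way to use the freedom left by the secant equation. In the classes studied here it is required. For continuous step-only updates in three or more variables, scaled Broyden updates are the only locally convergent ones. For partitioned updates with at least four constraints, the usual error estimate forces a first-order least change of the cross block on range-space steps.

The same mechanism explains why the matrices can wander. A least change correction of size $\theta$ reduces the squared matrix error by only about $\theta^2$, so a finite error can pay for a path of infinite length. The constraints, or an error matrix of square zero, allow a smooth problem to supply the steps of such a path. Theorem 5.4(a) also shows that the square summability of the error ratios of Broyden's method cannot be improved to summability of any lower power.

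The results have limits. Theorems 4.1 and 4.3 concern the first-order part of an update, and we do not claim that their conclusions suffice for convergence when the update is nonlinear. Theorem 4.1 says nothing about steps with both components nonzero. We have not treated line searches, updates that remember earlier steps, or updates that carry the upper half of the Hessian, such as the Partitioned BFGS Update of Coleman and Fenyes. Finally, our perturbations are flat and our initial matrices are determined by a backward recursion. Whether the same failures occur for analytic problems, or from a set of starting data of positive measure, is left open.
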